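# Online Bayesian Persuasion with Approximate Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Bayesian persuasion, a sender repeatedly designs signals for a receiver whose type is chosen adversarially. Castiglioni, Celli, Marchesi and Gatti proved that no-regret learning is computationally hard in this model. They conjectured that quasi-polynomial time suffices if the receiver may play $\epsilon$-best responses. We formalize the conjecture with a benchmark that leaves the sender a slack of $\epsilon$, and we determine when it holds. The answer is governed by $\Lambda=\epsilon^{-2}\log^2 M$, where $M$ counts types, actions and states.

With full feedback, the conjecture is true. The optimal average regret is $\Theta(\min\{1,\sqrt{\Lambda/T}\})$, and it is attained in time $e^{O(\Lambda)}$ per round. Under randomized ETH, this exponent is optimal for algorithms that output explicit signaling schemes, even with two actions.

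With partial feedback, the conjecture is true if the receiver selects the $\epsilon$-best response that the sender prefers. It is unconditionally false if the selection rule is unknown. In that case, for every $\alpha\in(0,1)$, reaching regret $\alpha$ takes $e^{\Theta(\Lambda)}$ rounds, although all payoffs are known. The lower bounds assume that $\epsilon\le1/100$ and that $M$ is at least a sufficiently large polynomial in $1/\epsilon$.

## 1 Introduction

Bayesian persuasion [18] asks how a sender who observes a state of nature should disclose it to steer a receiver's decision. The best disclosure depends on the receiver's payoffs. Castiglioni et al. [8] let these payoffs vary: in each round an adversary picks one of finitely many known types, and the sender competes with the best fixed signaling scheme. They obtain regret polynomial in the instance size, whether the sender observes the type (*full feedback*) or only the action (*partial feedback*). They also rule out polynomial running time unless $\mathsf{NP}\subseteq\mathsf{RP}$.

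Their hardness proof relies on receivers who react to arbitrarily small payoff differences. Their paper accordingly closes with a conjecture: if the receiver can play $\epsilon$-best responses, then no-regret learning is possible in quasi-polynomial time per round. We show how far this relaxation improves their results, and where it destroys them.

**Our model and results.** The conjecture does not say which $\epsilon$-best response is played, so we study two readings.

- A *cooperative* receiver plays the one that the sender prefers. The benchmark is that of [8].
- An *arbitrary* receiver follows an unknown selection rule. The benchmark is the best utility that a fixed scheme guarantees against all $2\epsilon$-best responses.

The second benchmark is the smaller one, and all our lower bounds hold against it. With $n$ types, $m$ actions and $d$ states, let
$$M:=n+m+d,\qquad \Lambda:=\epsilon^{-2}\log^2M,\qquad\text{so that}\quad e^{\Lambda}=M^{\log M/\epsilon^2}.$$

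| Receiver | Feedback | Average regret | Per-round time for no regret |
|---|---|---|---|
| either | full | $\Theta(\min\{1,\sqrt{\Lambda/T}\})$ | $e^{\Theta(\Lambda)}$ |
| cooperative | partial | $O(nT^{-1/3})$ | $e^{\Theta(\Lambda)}$ |
| arbitrary | partial | above any fixed $\alpha\in(0,1)$ for $e^{\Theta(\Lambda)}$ rounds | impossible |

The regret lower bounds are unconditional, for $\epsilon\le1/100$ and $M\ge\mathsf{poly}(1/\epsilon)$. The time lower bounds assume randomized ETH, a fixed $\epsilon\le1/100$, and explicitly written schemes. The constants in their exponents do not depend on $\epsilon$. Under randomized Gap-ETH, time $e^{\Omega(\Lambda)}$ is needed even to reach regret $\alpha$, for any $\alpha<1$.

One construction yields all the lower bounds. With polynomially many states, a sender can leak a little about any $\Theta(\epsilon^{-2}\log M)$ out of polynomially many bits, and much less about all the others. We design receivers who reward her only if she picks the right bits.

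**Related works.** For exact best responses, Bernasconi et al. [6] improve the partial-feedback regret of [8] to $\tilde O(\mathsf{poly}(n)/\sqrt T)$. They also obtain polynomial time when receivers report their types. Exponential regret lower bounds are known when the *payoffs* are unknown [5, 7]. In our instances the payoffs are known and the sender can compute every $\epsilon$-best-response set. Our partial-feedback argument hides a needle in a haystack, as do lower bounds for misspecified linear bandits [20].

The closest computational results are those of Castiglioni, Celli and Gatti [9] on offline public persuasion. They give a quasi-polynomial bi-criteria algorithm and an $M^{\tilde\Omega(\log M)}$ ETH lower bound for a small constant $\epsilon$. The lower bound passes through free games and the maximum $\epsilon$-feasible subsystem problem of [11]. The instances of our Theorem 1 are also instances of the latter problem. Under randomized ETH, they remove the loss hidden in $\tilde\Omega$ and give the factor $\epsilon^{-2}$, without a PCP theorem. Diakonikolas et al. [12] prove a related Gap-ETH bound, with exponent inversely quadratic in the margin, for properly learning halfspaces. Golowich [16] studies the fine-grained complexity of free games and approximate Nash equilibria.

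Several of our tools are standard. Nets of sparse distributions go back to [3, 21], and they are used for persuasion in [9, 11]. Yang and Zhang [23] use cells around net points to handle one receiver with worst-case approximate responses. Our reductions use the conflict graph of [14], groups of square-root size as in [1], and expander-based gap amplification in the spirit of [2, 10].

## 2 Preliminaries

We use the notation of [8]. There are $n$ types $\mathcal K$, $m$ actions $\mathcal A$, and $d$ states $\Theta$ with a full-support prior $\boldsymbol\mu$. The payoffs $u^k_\theta(a)$ of type $k$ and $u^{\mathsf s}_\theta(a)$ of the sender lie in $[0,1]$ and are known. For $\boldsymbol\xi\in\Delta_\Theta$, their expectations are $u^k(\boldsymbol\xi,a)$ and $u^{\mathsf s}(\boldsymbol\xi,a)$.

A signaling scheme $\phi$ maps states to distributions over finitely many signals. It induces a distribution over posteriors with mean $\boldsymbol\mu$. Every finitely supported distribution with this mean arises from some scheme. Logarithms are natural unless indicated.

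### 2.1 Approximate best responses

**Definition 1.** An action $a$ is a *$\beta$-best response* ($\beta$-BR) of type $k$ at $\boldsymbol\xi$ if $u^k(\boldsymbol\xi,a)\ge\max_{a'}u^k(\boldsymbol\xi,a')-\beta$.

Let $\overline u_\beta(\boldsymbol\xi,k)$ and $\underline u_\beta(\boldsymbol\xi,k)$ be the largest and smallest values of $u^{\mathsf s}(\boldsymbol\xi,a)$ over these actions. Averaging over the posteriors of $\phi$ defines $\overline u_\beta(\phi,k)$ and $\underline u_\beta(\phi,k)$. The sender's utility in [8] is $\overline u_0$.

### 2.2 Example

A product is good with probability $1/4$. A buyer earns 1 for buying a good product or declining a bad one, and the seller earns 1 from a sale. All other payoffs are 0. Buying is a $\beta$-BR when the posterior probability of a good product is at least $(1-\beta)/2$. It is the only $\beta$-BR when this probability exceeds $(1+\beta)/2$. Hence, for $\beta\le1/2$, we have $\sup_\phi\overline u_\beta=\frac1{2(1-\beta)}$ and $\sup_\phi\underline u_\beta=\frac1{2(1+\beta)}$.

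## 3 The online framework with approximate best responses

An adversary fixes types $k^1,\dots,k^T$ in advance. In round $t$, the sender commits to $\phi^t$, a fresh state $\theta^t\sim\boldsymbol\mu$ and a signal are drawn, and the receiver plays an $\epsilon$-BR $a^t$. The sender then observes $k^t$ under full feedback, and only $a^t$ under partial feedback.

A *cooperative* receiver plays the first action attaining $\overline u_\epsilon$. For an *arbitrary* receiver, the adversary also fixes in advance a hidden rule for each round, mapping posteriors to $\epsilon$-BRs. Cooperative receivers are a special case. The *regret* and the *weak regret* are
$$R^T:=\sup_\phi\frac1T\sum_{t}\Big(\overline u_0(\phi,k^t)-\mathbb E\,u^{\mathsf s}_{\theta^t}(a^t)\Big),\qquad \underline R^T:=\sup_\phi\frac1T\sum_{t}\Big(\underline u_{2\epsilon}(\phi,k^t)-\mathbb E\,u^{\mathsf s}_{\theta^t}(a^t)\Big).$$
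Clearly $\underline R^T\le R^T$. For fixed $\epsilon$, an algorithm is *no-regret* if it guarantees a bound $\mathsf{poly}(M)/T^{\Omega(1)}$, as in [8]. The bound applies to $R^T$ for cooperative receivers and to $\underline R^T$ for arbitrary ones.

Arbitrary receivers require a pessimistic benchmark, since they may always play the $\epsilon$-BR that is worst for the sender. Slack matters too. In the hard instances of [8, Theorem 1], the sender gains from one action only, and that action pays every receiver $1/2$. Lowering this payoff by $\epsilon$ turns $\overline u_\epsilon$ into the original $\overline u_0$. Competing with $\overline u_\epsilon$ is therefore as hard as the original problem.

Algorithms know the horizon and output schemes as tables of rational probabilities. Upper bounds on time suppress factors polynomial in the input bit length and in $\log T$. An algorithm *reaches weak regret $\alpha$ in time $\tau$* if it selects a horizon $T$, guarantees $\underline R^T\le\alpha$, and takes at most $\tau$ steps in total.

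## 4 Hardness of sub-linear regret

We first describe the construction shared by all the lower bounds. The proofs for this section are in Appendix A.

Let $V$ be a set of size $N$. Take a uniform prior, give each state a label $\chi(\theta)\in\{\pm1\}^V$, and write $x_v(\boldsymbol\xi):=\sum_\theta\xi_\theta\chi_v(\theta)$.

**Definition 2.** A posterior *displays* $S\subseteq V$ if $63\epsilon\le|x_v|\le65\epsilon$ for $v\in S$, and $|x_v|\le\epsilon$ for $v\notin S$.

Revealing $q$ independent bits takes $2^q$ states. Displaying them takes far fewer.

**Lemma 1.** *Let $\epsilon\le1/100$, and let $q$ be an integer with $\epsilon^{-2}\le q\le N$. There is an explicit $d\le N^5e^{5000\epsilon^2q}$ such that $d$ independent uniform labels have the following property with probability at least $1/2$. For every $S\subseteq V$ of size $q$, there is a scheme $\phi^S$ all of whose posteriors display $S$.*

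We specify receiver payoffs by *scores* in $[-2,2]$, with payoff $\frac12+\frac14\cdot\text{score}$. An action is then a $\beta$-BR exactly when its expected score is within $4\beta$ of the maximum.

**Betting games.** Fix a graph $G=(V,E)$. There are two kinds of *safe* actions:

- *abstain*, with score 0;
- a *hedge* for each edge $\{v,w\}$ and signs $\sigma,\sigma'$, with score $(\sigma\chi_v+\sigma'\chi_w)/2$.

All other actions are *bets*. The sender earns 1 from a bet and 0 from a safe action. A type *owns* $C\subseteq V$ if it has the safe scores above, one bet of score $\sigma\chi_v-8\epsilon$ for each $v\in C$ and sign $\sigma$, and score $-2$ for any remaining bet.

Let $H(\boldsymbol\xi)$ be the best expected safe score, and let $I(\boldsymbol\xi):=\{v:|x_v(\boldsymbol\xi)|>H(\boldsymbol\xi)\}$.

**Lemma 2.** *For any labels, any posterior $\boldsymbol\xi$, and any type owning $C$:*

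1. *$I(\boldsymbol\xi)$ is an independent set of $G$.*
2. *If some bet is an $\epsilon$-BR, then $C$ meets $I(\boldsymbol\xi)$.*
3. *If $\boldsymbol\xi$ displays an independent set that meets $C$, then every $2\epsilon$-BR is a bet.*

We use the following hypotheses. *Randomized ETH* [17] states that, for some $c_0>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{c_0\nu})$. *Randomized Gap-ETH* [13, 22] states that, for some $\zeta>0$, this remains so under the promise that either the formula is satisfiable or every assignment violates at least $\zeta\nu$ clauses.

**Theorem 1.** *Assume randomized ETH. There is $c>0$ such that, for every fixed rational $\epsilon\in(0,1/100]$, no algorithm reaches weak regret $1/(2n)$ in time $O(e^{c\Lambda})$. This holds with full feedback, cooperative receivers and two actions.*

**Theorem 2.** *Assume randomized Gap-ETH. For every $\alpha\in[0,1)$ there is $c>0$ such that, for every fixed rational $\epsilon\in(0,1/100]$, no algorithm reaches weak regret $\alpha$ in time $O(e^{c\Lambda})$. This holds with full feedback and cooperative receivers.*

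A no-regret algorithm reaches weak regret $1/(2n)$ within $\mathsf{poly}(M)=e^{o(\Lambda)}$ rounds. Theorem 1 therefore forces it to spend $e^{\Omega(\Lambda)}$ time per round. Both theorems also apply to partial feedback and to arbitrary receivers, since these only make the task harder.

## 5 Full information feedback setting

We now match Theorem 1. The proofs are in Appendix B.

Let $\kappa:=\lceil32\epsilon^{-2}\log(4nm)\rceil$, and let $Z$ be the set of empirical distributions of $\kappa$ states. Then $|Z|\le d^\kappa=e^{O(\Lambda)}$. Define
$$\|\boldsymbol\xi-\boldsymbol\xi'\|:=\max_{k,a}|u^k(\boldsymbol\xi,a)-u^k(\boldsymbol\xi',a)|.$$
Independent sampling, as in [9], splits a posterior into points of $Z$ of which most are close to it. Stratified sampling shows that all of them can be close, so the net need not grow with $T$.

**Lemma 3.** *Every posterior $\boldsymbol\xi$ is a convex combination of points $\mathbf z\in Z$ with $\|\mathbf z-\boldsymbol\xi\|\le\epsilon/4$.*

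For cooperative receivers we split posteriors by Lemma 3. For arbitrary receivers we merge the posteriors near each net point. In both cases the sender can then learn over a polytope of dimension $e^{O(\Lambda)}$.

**Theorem 3.** *Let $\epsilon\in(0,1]$. With full feedback, there are algorithms with per-round time $e^{O(\Lambda)}$ that guarantee $R^T=O(\sqrt{\Lambda/T})$ for cooperative receivers and $\underline R^T=O(\sqrt{\Lambda/T})$ for arbitrary receivers.*

This regret is optimal. From now on $C_0:=40000$; we have not optimized constants. When $M$ is an upper bound on the instance size, $\Lambda$ is computed from this bound.

**Theorem 4.** *Let $\epsilon\le1/100$ and $M\ge\epsilon^{-C_0}$. There is an instance of size at most $M$ on which, for every $T$, every algorithm has $\underline R^T=\Omega(\min\{1,\sqrt{\Lambda/T}\})$ for some type sequence. This holds with full feedback and cooperative receivers.*

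## 6 Partial information feedback setting

With exact responses, action frequencies are known linear functions of type frequencies. This is what allows [8] to learn while exploring only polynomially many schemes. Our main result shows that an unknown selection rule removes this possibility. The proofs are in Appendix C.

**Theorem 5.** *For every $\alpha\in[0,1)$ there are $c,M_0>0$ with the following property. Let $\epsilon\le1/100$ and $M\ge\max\{M_0,\epsilon^{-C_0}\}$. There is an instance of size at most $M$ such that, with partial feedback and arbitrary receivers, every algorithm has worst-case weak regret*
$$\underline R^T>\alpha\qquad\text{for every }T\le e^{c\Lambda}.$$

Hence no no-regret algorithm exists in this setting, whatever its running time.

In the proof, types are drawn i.i.d., and each type uses one deterministic rule throughout. Most arriving receivers are exact best responders. They would all bet if the sender displayed a hidden set $S$. The remaining receivers have little at stake. They bet less often when the sender guesses a small part of $S$, by exactly the amount that cancels her progress.

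Only these few receivers use their tolerance, so the obstruction persists as $\epsilon$ tends to zero.

**Corollary 1.** *Fix $\alpha\in[0,1)$. For all large $M$ and all $0<\epsilon\le M^{-1/C_0}$, the conclusion $\underline R^T>\alpha$ of Theorem 5 holds for every $T\le\exp(cM^{2/C_0})$.*

Finally, the exponent in Theorem 5 is optimal, and the unknown selection rule is essential to it.

**Theorem 6.** *Let $\epsilon\in(0,1]$. With partial feedback:*

1. *For arbitrary receivers, some algorithm guarantees $\underline R^T\le e^{O(\Lambda)}/\sqrt T$.*
2. *For cooperative receivers, some algorithm with per-round time $e^{O(\Lambda)}$ guarantees $R^T=O(nT^{-1/3})$.*

## 7 Discussion and future works

The conjecture of [8] holds in three of our four settings, with a running-time exponent that is optimal under randomized ETH. In the fourth, even the polynomial regret of [8] is lost. We have not optimized the regret in Theorem 6(2). It would also be interesting to know whether Theorem 5 survives when every receiver must exactly maximize some payoff function close to the known one. Our proof does not impose this restriction.

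## Broader Impact

The results are theoretical. They indicate that guarantees for learning from observed behavior can be sensitive to a small population of nearly indifferent users.

## A Proofs omitted from Section 4

**Proof of Lemma 1.** Let $r:=\lceil(1+64\epsilon)q/2\rceil$ and $\gamma:=2r/q-1$. Since $2/q\le2\epsilon^2$, we have $64\epsilon\le\gamma\le64.5\epsilon<1$. The entropy bound for binomial coefficients gives
$$p:=\binom qr2^{-q}\ge\frac{\exp\big(-q\,\mathrm{KL}(\frac{1+\gamma}2\,\|\,\frac12)\big)}{q+1}\ge\frac{e^{-\gamma^2q}}{q+1}.$$
Set $d:=\lceil32q^2N/p\rceil$. Since $N\ge q\ge10^4$, we get $d\le65N^4e^{\gamma^2q}\le N^5e^{5000\epsilon^2q}$.

For $s\in\{\pm1\}^S$, let $\Theta_{S,s}$ contain the states whose labels agree with $s$ on exactly $r$ coordinates of $S$. In state $\theta$, the scheme $\phi^S$ sends a uniformly random $s$ with $\theta\in\Theta_{S,s}$. Every state has $\binom qr$ such signals, so the posterior after $s$ is uniform on $\Theta_{S,s}$.

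Fix $(S,s)$. Each state belongs to $\Theta_{S,s}$ independently with probability $p$. By Chernoff's bound, $|\Theta_{S,s}|\ge dp/2$ except with probability $e^{-dp/8}$. Conditional on this set, the labels of its members are independent. Their $v$-th coordinate has mean $\gamma s_v$ for $v\in S$, and mean 0 otherwise.

If $|\Theta_{S,s}|\ge dp/2$, Hoeffding's inequality shows that a given $x_v$ deviates from this mean by more than $\epsilon/2$ with probability at most $2e^{-dp\epsilon^2/16}\le2e^{-2qN}$. There are at most $(2N)^q$ pairs $(S,s)$. The total failure probability is thus at most $(2N)^q\cdot3Ne^{-2qN}\le1/2$. When there is no failure, every posterior of every $\phi^S$ displays $S$. ∎

**Proof of Lemma 2.** We have $H=\max\{0,\max_{\{v,w\}\in E}(|x_v|+|x_w|)/2\}$.

(1) An edge inside $I(\boldsymbol\xi)$ would give a hedge of score greater than $H$.

(2) A bet that is an $\epsilon$-BR has expected score at least $H-4\epsilon>-2$. Hence $|x_v|-8\epsilon\ge H-4\epsilon$ for some $v\in C$, and so $v\in I(\boldsymbol\xi)$.

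(3) Each edge has at most one displayed endpoint, so $H\le33\epsilon$. Some bet scores at least $55\epsilon$, which exceeds $H$ by more than $8\epsilon$. ∎

Both hardness proofs use the following online-to-offline step.

**Lemma 4.** *Suppose an algorithm reaches weak regret $\alpha$ in time $\tau$, with full feedback and cooperative receivers. Given rationals $b\ge0$ and $g>0$, there is a test with expected running time polynomial in $\tau$ and the input length that:*

- *never accepts if $\frac1n\sum_k\overline u_\epsilon(\phi,k)\le b$ for all $\phi$;*
- *accepts with probability at least $g$ if $\frac1n\sum_k\underline u_{2\epsilon}(\phi,k)\ge b+\alpha+g$ for some $\phi$.*

*Proof.* Simulate the algorithm on independent uniform types. Compute $F_t:=\frac1n\sum_k\overline u_\epsilon(\phi^t,k)$ from the table of $\phi^t$, and accept if some $F_t>b$. The first claim is immediate.

For the second, $k^t$ is independent of $\phi^t$, so the expected utility in round $t$ is $\mathbb EF_t$. The regret guarantee gives $\mathbb E\max_tF_t\ge\frac1T\sum_t\mathbb EF_t\ge b+g$. Since $F_t\le1$, we also have $\mathbb E\max_tF_t\le b+\Pr[\text{accept}]$. ∎

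**Proof of Theorem 1.** Consider a 3-CNF formula with $\nu$ clauses, where $\nu$ is large in terms of $\epsilon$.

*Reduction.* Let $q:=\lceil\sqrt\nu/\epsilon\rceil$ and $\ell:=\lceil\epsilon\sqrt\nu\rceil$. Split the clauses into $q$ groups of at most $\ell$ clauses each. Let $V_i$ have one vertex for each assignment to the variables of group $i$ that satisfies the group. If some $V_i$ is empty, reject.

Let $V$ be the disjoint union of the $V_i$. Join two vertices if they lie in the same $V_i$ or disagree on a variable. This graph has an independent set of size $q$ exactly when the formula is satisfiable. Moreover, $\epsilon^{-2}\le q\le N\le q8^\ell\le16^\ell$.

Draw states as in Lemma 1. There are two actions. The sender earns 1 from *accept* and 0 from *reject*, and *reject* always has score 0. There are $n=2N+4|E|$ types:

- For each vertex $v$ and sign $\sigma$, a *vertex type* gives *accept* the score $\sigma\chi_v-54\epsilon$.
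- For each edge $\{v,w\}$ and signs $\sigma,\sigma'$, an *edge type* gives *accept* the score $42\epsilon-(\sigma\chi_v+\sigma'\chi_w)/2$.

Since $\epsilon^2q\le\ell+1$, we have $\log M=O(\ell)$ and $\Lambda=O(\nu)$, with absolute constants.

*Completeness.* Suppose that $S$ is independent of size $q$ and that the labels satisfy Lemma 1. At every posterior of $\phi^S$, *accept* scores at least $9\epsilon$ for all edge types and for one vertex type per $v\in S$. It is then their only $2\epsilon$-BR. Thus $\sum_k\underline u_{2\epsilon}(\phi^S,k)\ge4|E|+q$.

*Soundness.* Suppose that the formula is unsatisfiable. For any labels and any posterior, let $J:=\{v:|x_v|\ge50\epsilon\}$, and let $e(J)$ count the edges inside $J$. *Accept* is an $\epsilon$-BR for at most $|J|$ vertex types. Each edge inside $J$ has a type for which *accept* scores at most $-8\epsilon$, and so is not an $\epsilon$-BR.

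Deleting one endpoint of each such edge leaves an independent set, so $|J|-e(J)\le q-1$. Hence $\sum_k\overline u_\epsilon(\phi,k)\le4|E|+q-1$ for every $\phi$.

*Conclusion.* Apply Lemma 4 with $b=(4|E|+q-1)/n$ and $\alpha=g=1/(2n)$. Repeating the test $O(n)$ times with fresh labels decides satisfiability with bounded error. If $\tau=O(e^{c\Lambda})$, this takes expected time $e^{O(c\nu)+o(\nu)}$, with an absolute constant in the $O(\cdot)$. Stopping at a large multiple of this time preserves bounded error. For small $c$, this contradicts randomized ETH. ∎

**Proof of Theorem 2.** Let $\delta:=(1-\alpha)/3$, assuming without loss of generality that $\alpha$ is rational.

We use powers of the Margulis–Gabber–Galil graphs together with the expander mixing lemma [15]. They give a constant $D=D(\zeta,\delta)$ and, for each perfect square $q$, an explicit $D$-regular multigraph on $[q]$ with this property: if no edge joins $A,B\subseteq[q]$, then $|A||B|\le\zeta\delta q^2/2$.

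*Reduction.* Take $\nu$ large, and let $q$ be the least perfect square that is at least $\sqrt\nu/\epsilon$. Split the clauses into $q$ groups of size at most $2\nu/q$. Let $V_i$ consist of the satisfying assignments of the union of the groups adjacent to $i$ in the expander. Reject if some $V_i$ is empty.

Define the graph and draw the states as in the previous proof. Form a betting game with $2N$ bets and $q$ types, where type $i$ owns $V_i$. Both $\log N$ and $\epsilon^2q$ are $O(D\epsilon\sqrt\nu)$, so $\Lambda=O(D^2\nu)$.

*Completeness.* A satisfying assignment gives an independent set $S$ with one vertex in each $V_i$. If the labels satisfy Lemma 1, then Lemma 2(3) gives $\underline u_{2\epsilon}(\phi^S,k)=1$ for every $k$.

*Soundness.* Suppose that every assignment violates at least $\zeta\nu$ clauses. Given $\boldsymbol\xi$, let $A:=\{i:V_i\cap I(\boldsymbol\xi)\ne\varnothing\}$, and let $B$ be the set of groups with no neighbor in $A$. The partial assignments in $I(\boldsymbol\xi)$ are consistent, and together they satisfy every group outside $B$. Therefore $|B|\ge\zeta q/2$, and so $|A|\le\delta q$. By Lemma 2(2), $\frac1n\sum_k\overline u_\epsilon(\phi,k)\le\delta$ for every $\phi$.

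*Conclusion.* Apply Lemma 4 with $b=g=\delta$, and repeat $O(1/\delta)$ times with fresh labels. This solves the gap problem in time $e^{O(cD^2\nu)+o(\nu)}$. For $c$ small in terms of $\alpha$, this contradicts randomized Gap-ETH. ∎

## B Proofs omitted from Section 5

**Proof of Lemma 3.** By the separation theorem, it suffices to find, for each $\mathbf f\in\mathbb R^\Theta$, a point $\mathbf z\in Z$ with $\|\mathbf z-\boldsymbol\xi\|\le\epsilon/4$ and $\mathbf f\cdot\mathbf z\ge\mathbf f\cdot\boldsymbol\xi$.

Partition $[0,1)$ into intervals of lengths $\xi_\theta$, ordered by increasing $f_\theta$. For each $j\in[\kappa]$, independently draw a uniform point of $[\frac{j-1}\kappa,\frac j\kappa)$, and let $\theta_j$ be the state whose interval contains it. The empirical distribution $\mathbf z'$ of these states has mean $\boldsymbol\xi$. Hoeffding's inequality gives
$$\Pr\big[\|\mathbf z'-\boldsymbol\xi\|>\epsilon/8\big]\le2nm\,e^{-\kappa\epsilon^2/32}\le1/2.$$

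Fix an outcome with $\|\mathbf z'-\boldsymbol\xi\|\le\epsilon/8$. Obtain $\mathbf z$ by replacing $\theta_1$ with a state that maximizes $\mathbf f$. Then $\|\mathbf z-\mathbf z'\|\le1/\kappa\le\epsilon/8$. By the ordering, every outcome satisfies $f_{\theta_{j+1}}\ge\mathbb Ef_{\theta_j}$ for $j<\kappa$. Also $\max_\theta f_\theta\ge\mathbb Ef_{\theta_\kappa}$. Averaging these inequalities gives $\mathbf f\cdot\mathbf z\ge\mathbf f\cdot\boldsymbol\xi$. ∎

**The decision space.** For cooperative receivers let $P_{\mathbf z}:=\{\mathbf z\}$. For arbitrary receivers let $P_{\mathbf z}:=\{\boldsymbol\xi\in\Delta_\Theta:\|\boldsymbol\xi-\mathbf z\|\le\epsilon/4\}$. Define
$$Y:=\Big\{\mathbf y\in\mathbb R_{\ge0}^{\Theta\times Z}:\ \sum_{\mathbf z}y_{\theta,\mathbf z}=\mu_\theta\ \ \forall\theta,\quad\mathbf y_{\cdot,\mathbf z}\in\mathrm{cone}(P_{\mathbf z})\ \ \forall\mathbf z\Big\}.$$
A point of $Y$ is the joint law of state and signal for a scheme in which signal $\mathbf z$ induces a posterior in $P_{\mathbf z}$. To a signal $\mathbf z$ of probability zero we assign the posterior $\mathbf z$. The polytope has $K:=d|Z|=e^{O(\Lambda)}$ variables and $e^{O(\Lambda)}$ explicit linear constraints.

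**Lemma 5.** *For every scheme $\phi$ there is $\mathbf y^\star\in Y$ with the following property. Fix any type $k$. For each $\mathbf z$, let $a_{\mathbf z}$ be an action that this type may play at some posterior in $P_{\mathbf z}$. Then $\sum_{\theta,\mathbf z}y^\star_{\theta,\mathbf z}u^{\mathsf s}_\theta(a_{\mathbf z})$ is at least $\overline u_0(\phi,k)$ for cooperative receivers, and at least $\underline u_{2\epsilon}(\phi,k)$ for arbitrary receivers.*

*Proof.* A $\beta$-BR at $\boldsymbol\xi$ is a $(\beta+2\|\boldsymbol\xi-\boldsymbol\xi'\|)$-BR at $\boldsymbol\xi'$.

For cooperative receivers, obtain $\mathbf y^\star$ by splitting each posterior $\boldsymbol\xi$ of $\phi$ as in Lemma 3. Let $a$ attain $\overline u_0(\boldsymbol\xi,k)$. It is an $\epsilon$-BR at each resulting $\mathbf z$, so $u^{\mathsf s}(\mathbf z,a_{\mathbf z})\ge u^{\mathsf s}(\mathbf z,a)$. The right-hand side averages to $\overline u_0(\boldsymbol\xi,k)$.

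For arbitrary receivers, rename each signal of $\phi$ by a point $\mathbf z$ whose cell $P_{\mathbf z}$ contains its posterior $\boldsymbol\xi$. Such a point exists by Lemma 3. Cells are convex, so this gives $\mathbf y^\star\in Y$. Cells have diameter at most $\epsilon/2$, so $a_{\mathbf z}$ is a $2\epsilon$-BR at $\boldsymbol\xi$. Thus $u^{\mathsf s}(\boldsymbol\xi,a_{\mathbf z})\ge\underline u_{2\epsilon}(\boldsymbol\xi,k)$. Averaging over $\boldsymbol\xi$ proves the claim. ∎

We use follow-the-regularized-leader (FTRL) with the entropy regularizer:
$$\mathbf y^t:=\arg\min_{\mathbf y\in Y}\Big\{\eta\sum_{t'<t}\langle\mathbf y,\boldsymbol\ell^{t'}\rangle+\sum_iy_i\log y_i\Big\}.$$
For every sequence of nonnegative loss vectors and every $\mathbf y^\star\in Y$, its standard guarantee [19, Chapter 28] is
$$\sum_t\langle\mathbf y^t-\mathbf y^\star,\boldsymbol\ell^t\rangle\le\frac{\log K}\eta+\frac\eta2\sum_t\sum_iy^t_i(\ell^t_i)^2.\tag{1}$$

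**Proof of Theorem 3.** In round $t$, play a rational $\tilde{\mathbf y}^t\in Y$ within $\ell_1$-distance $1/T$ of $\mathbf y^t$. The FTRL objective is strongly convex, so the ellipsoid method finds such a point in the stated time.

After observing $k^t$, consider the posterior of each signal $\mathbf z$ under $\tilde{\mathbf y}^t$. Among the actions that the receiver may play there, let $a^t_{\mathbf z}$ be the worst for the sender. Set $\ell^t_{\theta,\mathbf z}:=1-u^{\mathsf s}_\theta(a^t_{\mathbf z})$.

The sender's expected utility in round $t$ is at least $1-\langle\tilde{\mathbf y}^t,\boldsymbol\ell^t\rangle$. By Lemma 5, the benchmark utility of any $\phi$ is at most $1-\langle\mathbf y^\star,\boldsymbol\ell^t\rangle$, where $\mathbf y^\star$ depends only on $\phi$. By (1), the relevant regret is at most $\frac{\log K}{\eta T}+\frac\eta2+\frac1T$. Taking $\eta$ of order $\sqrt{\log K/T}$ completes the proof. ∎

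**A graph for the regret lower bounds.** Let $M\ge\epsilon^{-C_0}$, and let $L$ be the largest power of two not exceeding $M^{2/C_0}$. Then $L\ge M^{1/C_0}\ge1/\epsilon\ge100$. Set $q:=\lceil\epsilon^{-2}\log L\rceil\le L^3$, so that
$$q\log L\ge\Lambda/C_0^2.\tag{2}$$
Let $G$ consist of $q$ disjoint cliques of size $L$. A *transversal* is a set with one vertex from each clique, and it is independent.

Fix labels satisfying Lemma 1. Since $N\le L^4$ and $\epsilon^2q\le2\log L$, we have $d\le L^{10020}$. Both games that we build on $G$ have $n,m\le L^6$. Their size is therefore at most $L^{20000}\le M$.

**Proof of Theorem 4.** Identify each clique with $\{0,1\}^{\log_2L}$. Take a betting game with $L$ bets. Type $(i,j,b)$ owns the vertices of clique $i$ whose $j$-th bit is $b$. The adversary cycles through the $Q:=q\log_2L$ pairs $(i,j)$ and draws a fresh uniform bit $b$ in each round.

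The set $I(\boldsymbol\xi)$ has at most one vertex in each clique. By Lemma 2(2), at most one of the types $(i,j,0)$ and $(i,j,1)$ can bet at any posterior. The sender therefore earns at most $1/2$ per round in expectation.

In hindsight, choose the transversal $S$ whose vertex in clique $i$ has, in position $j$, a majority bit of the rounds of $(i,j)$. Let $T_{ij}\le\lceil T/Q\rceil$ be the number of these rounds. By Khintchine's inequality, a sum of $T_{ij}$ uniform signs has expected absolute value at least $\sqrt{T_{ij}/2}$. By Lemma 2(3), the expected average benchmark utility of $\phi^S$ is at least
$$\frac12+\frac1{2T}\sum_{i,j}\sqrt{T_{ij}/2}\ \ge\ \frac12+\frac1{2\sqrt{2\lceil T/Q\rceil}}\ \ge\ \frac12+\frac14\min\{1,\sqrt{Q/T}\}.$$
Some fixed sequence has at least the expected regret, and (2) gives $Q=\Omega(\Lambda)$. ∎

## C Proofs omitted from Section 6

**Proof of Theorem 5.** Let $\delta:=(1-\alpha)/10$. Use the graph and labels of Appendix B, with $M_0$ large enough that $L\ge\max\{e^{1/\delta},(e/\delta)^4\}$. Then $\delta q\ge1$, and $h:=\lceil\delta q\rceil$ satisfies $h\le2\delta q$. Set $c:=\delta/(4C_0^2)$. By (2), $T\le e^{c\Lambda}$ implies $T\le L^{\delta q/4}$.

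*The instance.* Take the safe actions of $G$ and two bets, $a_+$ and $a_-$.

- Each vertex $v$ is a type owning $\{v\}$, for which $a_\sigma$ has score $\sigma\chi_v-8\epsilon$.
- There are $2h$ *decoy* types $(\sigma,j)\in\{\pm\}\times[h]$. A decoy has score $\epsilon$ for abstaining and score 0 for every other action.

Every action is always an $\epsilon$-BR for a decoy.

*The adversary.* Draw a uniformly random transversal $S$. In each round, draw the type independently and uniformly from the $q+2h$ types consisting of $S$ and the decoys.

Let $a^\circ(\boldsymbol\xi)$ be the first safe action attaining $H(\boldsymbol\xi)$. A vertex type $v$ plays $a_{\mathrm{sign}(x_v)}$ if $|x_v|-8\epsilon\ge H(\boldsymbol\xi)$, and plays $a^\circ(\boldsymbol\xi)$ otherwise. This is an exact best response, with ties broken in the sender's favor.

Let $n_\sigma(\boldsymbol\xi)$ count the types in $S$ that play $a_\sigma$ at $\boldsymbol\xi$. Decoy $(\sigma,j)$ plays $a_\sigma$ if $j\le h-n_\sigma(\boldsymbol\xi)$, and plays $a^\circ(\boldsymbol\xi)$ otherwise.

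*The feedback is uninformative except at hits.* Call $\boldsymbol\xi$ a *hit* if $|I(\boldsymbol\xi)\cap S|\ge h$. If $\boldsymbol\xi$ is not a hit, Lemma 2(2) gives $n_\sigma(\boldsymbol\xi)<h$ for both signs. Exactly $h$ of the $q+2h$ types then play each bet. The action therefore has the law
$$\Pr[a_+]=\Pr[a_-]=\frac h{q+2h},\qquad\Pr[a^\circ(\boldsymbol\xi)]=\frac q{q+2h},\tag{3}$$
which does not depend on $S$. Given $S$, the current type is independent of the history, the state and the signal. Hence (3) also holds conditionally on all of these.

*Hits are rare.* For fixed $\boldsymbol\xi$, the set $I(\boldsymbol\xi)$ has at most one vertex per clique. Thus
$$\Pr_S[\boldsymbol\xi\text{ is a hit}]\le\binom qhL^{-h}\le\Big(\frac e{\delta L}\Big)^h\le L^{-\delta q/2}.$$

Consider a reference run of the algorithm in which every action is drawn from (3). Its realized posteriors are independent of $S$. By a union bound, one of them is a hit with probability at most $TL^{-\delta q/2}\le L^{-\delta q/4}\le\delta$. The real and reference runs can be coupled to agree until the first hit. They therefore agree throughout with probability at least $1-\delta$.

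*The regret.* The sender's expected utility per round is at most $\frac{2h}{q+2h}+\delta\le5\delta$. By Lemma 2(3), $\underline u_{2\epsilon}(\phi^S,v)=1$ for all $v\in S$. The expected benchmark is thus at least $\frac q{q+2h}\ge1-4\delta$.

The expected weak regret is at least $1-9\delta>\alpha$. Some fixed $S$ and some fixed type sequence attain at least this value. ∎

**Proof of Corollary 1.** Use the instance of Theorem 5 for $\epsilon':=M^{-1/C_0}$, with the decoys' score for abstaining lowered to $\epsilon$. Every action prescribed in the proof is then an $\epsilon$-BR, and $\underline u_{2\epsilon}\ge\underline u_{2\epsilon'}$. The same proof applies for all $T\le\exp(c\log^2M/\epsilon'^2)$, which includes the stated range. ∎

**Proof of Theorem 6.** (1) Delete the coordinates that vanish on all of $Y$. The entropic FTRL iterates are positive on the remaining ones. Play $\mathbf y^t$. Let $a^t_{\mathbf z}$ be the action that the rule of round $t$ selects at the posterior of signal $\mathbf z$, and set $\ell^t_{\theta,\mathbf z}:=1-u^{\mathsf s}_\theta(a^t_{\mathbf z})$. For a fixed adversary, this vector is determined by the past.

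The realized state–signal pair $i^t$ has law $\mathbf y^t$, and the observed action reveals $\ell^t_{i^t}$. Give FTRL the estimate $\hat\ell^t_i:=\mathbb I\{i=i^t\}\,\ell^t_i/y^t_i$. It is conditionally unbiased, and $\mathbb E\sum_iy^t_i(\hat\ell^t_i)^2\le K$.

The comparator of Lemma 5 depends only on $\phi$. Taking expectations in (1) and optimizing $\eta$ therefore gives
$$\underline R^T\le\sqrt{2K\log K/T}=e^{O(\Lambda)}/\sqrt T.$$

(2) We work with utility vectors, as in [6], and explore with a barycentric spanner, as in [8]. For cooperative receivers, each signal has a fixed posterior. Hence $U(\mathbf y):=(\overline u_\epsilon(\mathbf y,k))_{k\in\mathcal K}$ is a known linear map on $Y$. Let $r\le n$ be the dimension of the span of $U(Y)$. The case $r=0$ is trivial.

By [4], polynomially many linear programs over $Y$ find $\mathbf y^{(1)},\dots,\mathbf y^{(r)}\in Y$ such that every $\mathbf y\in Y$ satisfies
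$$U(\mathbf y)=\sum_i\lambda_i(\mathbf y)\,U(\mathbf y^{(i)})\qquad\text{with }\boldsymbol\lambda(\mathbf y)\in[-2,2]^r.$$
The map $\boldsymbol\lambda$ is linear. The utility of $\mathbf y$ in round $t$ is $\langle\boldsymbol\lambda(\mathbf y),\mathbf g^t\rangle$, where $g^t_i:=\overline u_\epsilon(\mathbf y^{(i)},k^t)$.

With probability $\rho$, play $\mathbf y^{(i)}$ for a uniform $i$ and set $\hat{\mathbf g}^t:=(r/\rho)\,u^{\mathsf s}_{\theta^t}(a^t)\,\mathbf e_i$. Otherwise set $\hat{\mathbf g}^t:=\mathbf 0$ and play a maximizer over $Y$ of
$$\eta\sum_{t'<t}\langle\boldsymbol\lambda(\mathbf y),\hat{\mathbf g}^{t'}\rangle-\tfrac12\|\boldsymbol\lambda(\mathbf y)\|_2^2.$$
This is a convex quadratic program of size $e^{O(\Lambda)}$.

The estimate is unbiased, and $\mathbb E\|\hat{\mathbf g}^t\|_2^2\le r^2/\rho$. By Lemma 5, it suffices to compete with points of $Y$. The standard bound for Euclidean FTRL, plus the cost of exploration, gives
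$$R^T\le\frac{2r}{\eta T}+\frac{\eta r^2}\rho+\rho.$$
Optimizing $\eta$ gives $R^T=O\big(n^{3/2}/\sqrt{\rho T}+\rho\big)$. If $T\ge n^3$, taking $\rho$ of order $nT^{-1/3}$ yields $R^T=O(nT^{-1/3})$. If $T<n^3$, this bound is trivial. ∎
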